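# Optimal uniform ratio bounds for empirical measures on RKHS: minimax rates, and the exact constant under exponential decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Rush and Wiesel bound the relative error of the empirical distribution function uniformly over all one-dimensional projections of a reproducing kernel Hilbert space. They assume that the mass outside the span of the first $d$ eigenfunctions decays exponentially or polynomially in $d$. We determine how far these bounds can be improved, by the empirical measure or by any other estimator. If this mass is at most $C_0e^{-c_0d^\gamma}$, the minimax mean squared ratio is asymptotic to $\frac{\gamma}{1+\gamma}c_0^{-1/\gamma}(\log n)^{1+1/\gamma}/n$. If it is at most $C_0d^{-\gamma}$, the minimax order is $n^{-\gamma/(1+\gamma)}$ for every $\gamma>0$, which improves the known bound by a power of $n$. The empirical measure attains both. The results follow from non-asymptotic upper and lower bounds for an arbitrary decay profile. The main tool is a weighted form of the upper bound theorem for polyhedra.

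## 1. Introduction

A probability measure $\mu$ on a Hilbert space $\mathcal H$ is determined by the distribution functions
$$F_\theta(t)=\mu(\{x:\langle x,\theta\rangle\le t\})$$
of its projections. Given an i.i.d. sample $X_1,\dots,X_n$ with empirical measure $\mu_n$, one estimates them by their empirical versions $F_{\theta,n}$. The accuracy of these estimates, including in the tails, is measured by the *uniform ratio*
$$
R(\mu_n,\mu)=\sup_{(\theta,t)\in\mathcal H\times\mathbb R}\frac{|F_\theta(t)-F_{\theta,n}(t)|}{\sqrt{F_\theta(t)\vee F_{\theta,n}(t)}}.
$$
A bound on $R$ gives simultaneous confidence bands for all projections. It is also the basis of the max-sliced Wasserstein estimates of Han, Rush and Wiesel [11].

In infinite dimensions halfspaces have infinite VC dimension, and some assumption on $\mu$ is needed. Let $\mathcal H^d$ be the span of the first $d$ eigenfunctions of a reproducing kernel Hilbert space (RKHS), and suppose that
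$$
\mu(\mathcal H\setminus\mathcal H^d)\le\tau_d\qquad\text{for all }d\ge1. \tag{1}
$$
Theorems 3.12 and 3.17 of [11] bound $R(\mu_n,\mu)$ when $\tau_d$ decays exponentially or polynomially. No lower bounds are given there. This note addresses the following question:

> How small can the uniform ratio be made under (1), and can any estimator do better than the empirical measure?

For a non-increasing sequence $\tau$ in $[0,1]$, the answer is governed by
$$
D_n=\#\{d\ge1:n\tau_d\ge d\},\qquad \Lambda_n=\sum_{d=1}^{D_n}\log\frac{n\tau_d}{d}. \tag{2}
$$
For every fixed $\tau$ with $\tau_1>0$, the minimax value of $\mathbb E[R^2]$ has order $(\Lambda_n+D_n)/n$. If all $\tau_d$ are positive and $\tau_{2d}/\tau_d\to0$, it equals $(1+o(1))\Lambda_n/n$. The empirical measure, which does not use $\tau$, achieves both. In the three settings of [11] we obtain the following values of $n\,\mathbb E[R^2]$.

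| Setting | Bound implied by [11] | Minimax value |
|---|---|---|
| $\mathbb R^d$, with $d\to\infty$ and $d=o(n)$ | $(4+o(1))\,d\log n$ | $(1+o(1))\,d\log(n/d)$ |
| $\tau_d=1\wedge C_0e^{-c_0d^\gamma}$ | $C(\log n)^{1+1/\gamma}$ | $(1+o(1))\frac{\gamma}{1+\gamma}c_0^{-1/\gamma}(\log n)^{1+1/\gamma}$ |
| $\tau_d=1\wedge C_0d^{-\gamma}$ | $Cn^{1/\gamma}\log n$, for $\gamma>1$ | $\asymp n^{1/(1+\gamma)}$, for $\gamma>0$ |

The leading constant has a geometric origin. In the first row, halfspaces cut $\exp((1+o(1))d\log(n/d))$ subsets out of a sample in general position. A union bound over these subsets gives at best $2d\log(n/d)$, even with the Gaussian exponent $n\epsilon^2/2$. The true value is half of this, because the number of *small* subsets is only about the square root of the total. We prove a weighted version of this fact, in which each direction is charged according to the mass that (1) allows it to carry.

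### 1.1. Related Work

**Ratio bounds.** Relative deviation inequalities go back to Vapnik and Chervonenkis; see [4] for their history and complete proofs. In [11] they are combined with an estimate of the expected shatter coefficient. Bartl and Mendelson [1] prove variance-dependent bounds for classes of functions under assumptions of a different kind.

**Lower bounds for halfspaces.** The closest result is due to Kontorovich and Larsen [13], who build on [17]. For $2\le d<n$ they construct a measure on $\mathbb R^d$ for which, with constant probability, a halfspace of mass $cd\log(n/d)/n$ misses the sample. This gives the order in the first row for the empirical measure, with an unspecified constant. Our examples use their arrangement of circles in orthogonal planes. The use of independent sign priors to obtain exact constants for a supremum loss is due to Korostelev [14].

**Combinatorial geometry.** Lemma 5.2 adds weights to Seidel's proof [16] of the asymptotic upper bound theorem and then applies the sampling argument of Clarkson and Shor [3]. Passing from small subsets to packings is the idea behind shallow packing lemmas [9, 15], and we do so by Dudley's random extraction [8]. The large second sample in Section 5.3 follows Devroye [7]. The unweighted count of all subsets cut out by halfspaces is in [5].

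**Max-sliced Wasserstein distances.** For the Wasserstein part of [11], we refer to Boedihardjo [2]. He obtains dimension-free rates for order one under $2+\delta$ moments, and for every order under bounded support. Here we study the ratio only.

### 1.2. Notation

We write $[N]=\{1,\dots,N\}$ and $a_+=a\vee0$. Let $\mathcal A$ be the family of sets $\{x:\langle x,\theta\rangle\le t\}$. With the convention $0/0=0$, put
$$
\rho(a,b)=\frac{|a-b|}{\sqrt{a\vee b}},\qquad R(\nu,\mu)=\sup_{A\in\mathcal A}\rho(\nu(A),\mu(A)).
$$
Constants $c,C>0$ are absolute unless stated otherwise, and $C_\eta$ depends only on $\eta$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from $0$ and $\infty$.

### 1.3. Organization of the paper

Section 2 fixes the setting and Section 3 states the results. Section 4 describes the extremal measures. The proofs are in Section 5.

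## 2. Reproducing kernel Hilbert spaces and decay profiles

Let $\mathcal H$ be an infinite dimensional RKHS whose kernel has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and $L^2$-orthonormal eigenfunctions $\psi_j$. As in [11], we assume that $e_j=\sqrt{\lambda_j}\psi_j$ is an orthonormal basis of $\mathcal H$, and we set $\mathcal H^d=\operatorname{span}(e_1,\dots,e_d)$. Only this basis is used, so the results hold in any infinite dimensional separable real Hilbert space.

A *profile* is a non-increasing sequence $\tau=(\tau_d)_{d\ge1}$ in $[0,1]$. Let $\mathcal P(\tau)$ be the set of Borel probability measures satisfying (1). Since $n\tau_d/d$ is non-increasing, we have $n\tau_d\ge d$ exactly when $d\le D_n$.

An *estimator* is any collection $\widehat F=(\widehat F(A))_{A\in\mathcal A}$ of $[0,1]$-valued statistics of $X_1,\dots,X_n$. It may depend on $\tau$ and need not be a measure. We compare
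$$
\mathfrak M_n(\tau)=\inf_{\widehat F}\sup_{\mu\in\mathcal P(\tau)}\mathbb E_\mu[R(\widehat F,\mu)^2],
\qquad
\mathfrak E_n(\tau)=\sup_{\mu\in\mathcal P(\tau)}\mathbb E_\mu[R(\mu_n,\mu)^2].
$$

Between two measures, the supremum defining $R$ can be restricted to a fixed countable family. Indeed, choose $\theta_k$ in a countable dense set with $\|\theta_k-\theta\|\le k^{-2}$, and choose rational $t_k\in(t+1/k,t+2/k)$. The corresponding indicators converge pointwise, and $\rho$ is continuous. For general estimators we use outer expectations. This causes no difficulty, as each minimax lower bound below involves only finitely many halfspaces.

## 3. Main results

The first two theorems hold for every profile and every $n\ge1$.

**Theorem 3.1** (Uniform ratio bound). *For all $\eta\in(0,1)$, $\mu\in\mathcal P(\tau)$ and $\epsilon>0$,*
$$
\mathbb P(R(\mu_n,\mu)>\epsilon)\le\exp\Big(\frac{1+\eta}{2}\Lambda_n+C_\eta\big(D_n+\log(2n+1)\big)-\frac{1-\eta}{2}\,n\epsilon^2\Big).
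$$

**Theorem 3.2** (Minimax risk). *For all $\eta\in(0,1)$,*
$$
(1-\eta)\Lambda_n-C_\eta D_n\le n\mathfrak M_n(\tau)\le n\mathfrak E_n(\tau)\le(1+\eta)\Lambda_n+C_\eta\big(D_n+\log(2n+1)\big).
$$
*Moreover, $n\mathfrak M_n(\tau)\ge c(\Lambda_n+D_n)$.*

**Corollary 3.3.** *Fix a profile $\tau$ and let $n\to\infty$.*

1. *If $\tau_1>0$, then $\mathfrak M_n(\tau)\asymp\mathfrak E_n(\tau)\asymp(\Lambda_n+D_n)/n$.*
2. *If all $\tau_d>0$ and $\tau_{2d}/\tau_d\to0$, then $\mathfrak M_n(\tau)\sim\mathfrak E_n(\tau)\sim\Lambda_n/n$.*

The excluded case $\tau_1=0$ is the classical problem on the line.

### 3.1. The finite dimensional case

The measures on $\mathcal H^d\cong\mathbb R^d$ correspond to $\tau_k=\mathbf 1_{\{k<d\}}$.

**Corollary 3.4.** *If $d=d(n)\to\infty$ and $d=o(n)$, then for this profile*
$$\mathfrak M_n(\tau)\sim\mathfrak E_n(\tau)\sim\frac{d\log(n/d)}{n}.$$

The table in Section 1 compares this with [11, Lemma 6.1], which has the exponent $n\epsilon^2/4$. The exponent $4n\epsilon^2$ in [11, Theorem 3.6] appears to be a misprint.

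### 3.2. Exponential decay

The next theorem concerns [11, Assumption 3.11].

**Theorem 3.5** (Exact constant). *Let $\tau_d=1\wedge C_0e^{-c_0d^\gamma}$ with $C_0,c_0,\gamma>0$, and put $\kappa=\frac{\gamma}{1+\gamma}c_0^{-1/\gamma}$. Then*
$$
\mathfrak M_n(\tau)\sim\mathfrak E_n(\tau)\sim\kappa\,\frac{(\log n)^{1+1/\gamma}}{n}.
$$
*There is a measure $\mu\in\mathcal P(\tau)$, independent of $n$, for which*
$$\frac{nR(\mu_n,\mu)^2}{(\log n)^{1+1/\gamma}}\longrightarrow\kappa\quad\text{in }L^1.$$

Thus the power of the logarithm in [11, Theorem 3.12] cannot be lowered by any estimator.

### 3.3. Polynomial decay

Under [11, Assumption 3.16], which requires $\gamma>1$, the exponent of $n$ can be improved.

**Theorem 3.6** (Optimal rate). *Let $\tau_d=1\wedge C_0d^{-\gamma}$ with $C_0,\gamma>0$. For all $\mu\in\mathcal P(\tau)$ and $\epsilon>0$,*
$$
\mathbb P(R(\mu_n,\mu)>\epsilon)\le\exp\big(Cn^{1/(1+\gamma)}-n\epsilon^2/4\big).
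$$
*Moreover, $\mathfrak M_n(\tau)\asymp\mathfrak E_n(\tau)\asymp n^{-\gamma/(1+\gamma)}$, and $\mathbb E[R(\mu_n,\mu)^2]$ has this order for one fixed $\mu\in\mathcal P(\tau)$. The constants depend only on $C_0$ and $\gamma$.*

## 4. Extremal examples

Let $\Gamma_j$ be the circle with centre $0$ and radius $\sqrt{\lambda_{2j}}$ in $\operatorname{span}(e_{2j-1},e_{2j})$. Let $w_j\ge0$ satisfy $\sum_jw_j\le1$. Denote by $\mathcal Q(w)$ the set of probability measures $\nu$ on $\{0\}\cup\bigcup_j\Gamma_j$ with $\nu(\Gamma_j)\le w_j$ for all $j$. Let $\mu^w\in\mathcal Q(w)$ spread mass $w_j$ uniformly on $\Gamma_j$ and put the remainder at $0$.

**Proposition 4.1.** *For every $\eta\in(0,1)$ and $n\ge1$, both*
$$\inf_{\widehat F}\sup_{\nu\in\mathcal Q(w)}\mathbb E_\nu[R(\widehat F,\nu)^2]
\qquad\text{and}\qquad
\mathbb E[R(\mu_n^w,\mu^w)^2]$$
*are at least*
$$
\frac{2(1-\eta)}{n}\sum_j\big(\log(nw_j)-C_\eta\big)_+ .
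$$

Every point of every $\Gamma_j$ satisfies $\sum_k\lambda_k^{-2}\langle x,\psi_k\rangle_{L^2}^2\le1$. Hence all our lower bounds remain valid if the weighted moments of [11, Assumption 3.7] are also required to be at most one, whatever the eigenvalues. In particular, taking $\tau\equiv1$ shows that moment bounds and eigenvalue decay alone leave the minimax risk bounded away from zero.

## 5. Proofs

### 5.1. Auxiliary results on the ratio

**Lemma 5.1.**

1. *$\rho$ is a metric on $[0,1]$.*
2. *For $p>0$, the map $a\mapsto\rho(a,p)$ is $p^{-1/2}$-Lipschitz and increases as $a$ moves away from $p$.*
3. *If $I$ is a uniformly random $n$-subset of $[N]$ and $T\subseteq[N]$, then*
$$\mathbb P\Big(\rho\Big(\frac{|T\cap I|}{n},\frac{|T|}{N}\Big)>\epsilon\Big)\le2e^{-n\epsilon^2/2}.$$

*Proof.* The derivative of $\rho(\cdot,p)$ is $-p^{-1/2}$ for $a<p$, and it is $(a+p)/(2a^{3/2})\in(0,p^{-1/2}]$ for $a>p$. This proves (2).

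For the triangle inequality let $a<a'$. If $b\le a'$, then
$$\rho(a,b)+\rho(b,a')\ge\frac{|a-b|+a'-b}{\sqrt{a'}}\ge\rho(a,a').$$
If $b>a'$, then $\rho(a,b)=\sqrt b-a/\sqrt b\ge\rho(a,a')$.

For (3) we may assume that $p=|T|/N\in(0,1)$. Hoeffding's inequality for sampling without replacement [12, Theorems 1 and 4] bounds the upper tail at $a>p$, and the lower tail at $a<p$, by $e^{-n\,\mathrm{kl}(a,p)}$. Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Its second derivative in $a$ is at least $1/a$, so Taylor's formula gives $\mathrm{kl}(a,p)\ge\rho(a,p)^2/2$. ∎

### 5.2. A weighted upper bound theorem

Fix points $x_1,\dots,x_N\in\mathcal H$, with repetitions allowed. Let
$$\mathcal T=\big\{\{i:x_i\in A\}:A\in\mathcal A\big\}$$
be the family of *traces*. Call $B\subseteq[N]$ *independent* if the vectors $v_i=(1,x_i)$, $i\in B$, are linearly independent. Let $r$ be the dimension of $W=\operatorname{span}(v_1,\dots,v_N)$, and define
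$$
K=\min_{u\in(0,1]^N}\Big[2\sum_{i=1}^Nu_i+\max_{B\text{ independent}}\sum_{i\in B}\log\frac1{u_i}\Big].
$$
The minimum exists because singletons are independent. Since $2u+\log(1/u)\ge1$, we have $K\ge r\ge1$. Neither $K$ nor $r$ increases when points are removed.

**Lemma 5.2.** *We have $|\mathcal T|\le2^re^K\le e^{2K}$. For every real $j>0$,*
$$
\#\{T\in\mathcal T:|T|\le j\}\le2\big(2e(1+j/r)\big)^re^{K/2}. \tag{3}
$$

*Proof.* Take a minimizing $u$. Write $u(B)=\prod_{i\in B}u_i$, and let $L$ be the maximum of $\log(1/u(B))$ over independent $B$. Thus $K=L+2\sum_iu_i$. Since $\sum_{B\subseteq[N]}u(B)=\prod_i(1+u_i)$, we have for all $t$
$$
\#\{B\subseteq[N]:u(B)\ge e^{-t}\}\le\exp\Big(t+\sum_iu_i\Big). \tag{4}
$$

*Step 1: from traces to vertices.* Consider the hyperplanes $\{f\in W:\langle f,v_i\rangle=b_i\}$. We choose $b\in\mathbb R^N$ so that any subfamily with a common point has an independent index set. This is possible because each dependent set excludes only a proper subspace of vectors $b$.

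A *vertex* is a point $y\in W$ lying on $r$ of these hyperplanes. Put
$$B(y)=\{i:\langle y,v_i\rangle=b_i\},\qquad V(y)=\{i:\langle y,v_i\rangle>b_i\}.$$
The vectors indexed by $B(y)$ form a basis of $W$, so $B(y)$ determines $y$.

Let $T\in\mathcal T$. After a small shift of the threshold, we obtain $f\in W$ with $\langle f,v_i\rangle>0$ on $T$ and $\langle f,v_i\rangle<0$ off $T$. A large multiple of $f$ lies in the polyhedron
$$\{f':\ \langle f',v_i\rangle\ge b_i\text{ for }i\in T,\quad\langle f',v_i\rangle\le b_i\text{ for }i\notin T\}.$$
This polyhedron is nonempty and contains no line, so it contains a vertex $y$. Then
$$V(y)\subseteq T\subseteq V(y)\cup B(y).$$
Each vertex therefore accounts for at most $2^r$ traces. By (4) with $t=L$ there are at most $e^K$ vertices, which proves the first claim.

*Step 2: vertices of one polyhedron.* For $S\subseteq[N]$ let
$$P_S=\{f:\langle f,v_i\rangle\le b_i\text{ for all }i\in S\}.$$
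We show that at most $2e^{K/2}$ vertices $y$ satisfy $B(y)\subseteq S$ and $y\in P_S$.

Choose $g\in W$ all of whose coefficients are nonzero in every basis drawn from $v_1,\dots,v_N$. For such a vertex $y$, write $g=\sum_{i\in B(y)}\alpha_iv_i$, and split $B(y)=B^+\cup B^-$ according to the sign of $\alpha_i$. If $f\in P_S$ satisfies the constraints in $B^-$ with equality, then
$$
\langle g,f-y\rangle=\sum_{i\in B^+}\alpha_i(\langle f,v_i\rangle-b_i)\le0,
$$
with equality only for $f=y$. So $y$ is the unique maximizer of $\langle g,\cdot\rangle$ on the face of $P_S$ defined by $B^-$. Likewise, it is the unique minimizer on the face defined by $B^+$. Hence both maps $y\mapsto B^-$ and $y\mapsto B^+$ are injective.

Since $u(B^+)u(B^-)\ge e^{-L}$, one of the two factors is at least $e^{-L/2}$. The claim follows from (4) with $t=L/2$.

*Step 3: sampling.* Include each index in $S$ independently with probability $r/(r+j)$. A vertex with $|V(y)|\le j$ is counted in Step 2 with probability at least
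$$(1+j/r)^{-r}(1+r/j)^{-j}\ge\big(e(1+j/r)\big)^{-r}.$$
There are thus at most $2(e(1+j/r))^re^{K/2}$ such vertices. Together with Step 1 this gives (3). ∎

We now turn (3) into a ratio bound for sampling from the finite configuration.

**Lemma 5.3.** *Let $\delta\in(0,1/2]$, $M=\lceil1/\delta\rceil$ and $N=Mn$. Let $I$ be a uniformly random $n$-subset of $[N]$, and put $m(T)=|T|/N$ and $\widehat m(T)=|T\cap I|/n$. Then for all $\epsilon>0$,*
$$
\mathbb P\Big(\max_{T\in\mathcal T}\rho(\widehat m(T),m(T))>(1+6\delta)\epsilon\Big)\le N\exp\Big(\big(\tfrac12+\delta\big)K+C_\delta r-\frac{n\epsilon^2}{2}\Big).
$$

*Proof.* We may assume $n\epsilon^2\ge K$, since otherwise the right side exceeds one. Put $\beta=\delta^2/M$. For $s\in[N]$, let $\mathcal N_s$ be a maximal family of traces of size $s$ whose pairwise symmetric differences have more than $\beta s$ elements.

To bound $|\mathcal N_s|$, form $S\subseteq[N]$ by keeping each index independently with probability $1\wedge(6K/(\beta s))$. Two distinct members of $\mathcal N_s$ agree on $S$ with probability at most $e^{-6K}$, and there are at most $e^{4K}$ pairs. So the sets $T\cap S$, $T\in\mathcal N_s$, are all distinct with probability at least $3/4$. By Markov's inequality, each has size at most $12K/\beta$ with probability at least $1/2$.

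Consequently, some subconfiguration $S$ has at least $|\mathcal N_s|/4$ distinct traces of size at most $12K/\beta$. The right side of (3) is increasing in $r$ and $K$, so
$$
|\mathcal N_s|\le8\Big(2e\Big(1+\frac{12K}{\beta r}\Big)\Big)^re^{K/2}\le\exp\Big(\big(\tfrac12+\delta\big)K+C_\delta r\Big). \tag{5}
$$
The last step uses $1+ax\le(1+a/\delta)e^{\delta x}$ with $a=12/\beta$ and $x=K/r$.

Consider the event on which

- $\rho(\widehat m(T'),m(T'))\le\epsilon$ for all $T'\in\bigcup_s\mathcal N_s$, and
- $\rho(\widehat m(E),m(E))\le3\epsilon$ for all differences $E=T\setminus T'$ of two traces.

By Lemma 5.1(3), its complement has probability at most
$$2N\max_s|\mathcal N_s|\,e^{-n\epsilon^2/2}+2e^{4K-9n\epsilon^2/2}.$$
The second term is at most $2e^{-n\epsilon^2/2}$. By (5), the sum is at most the claimed bound after enlarging $C_\delta$.

On this event take $T\in\mathcal T$ of size $s\ge1$, and put $p=s/N$. By maximality there is $T'\in\mathcal N_s$ with $|T\triangle T'|\le\beta s$. If $E$ is $T\setminus T'$ or $T'\setminus T$, then
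$$\widehat m(E)\vee m(E)\le Mm(E)\le\delta^2p,$$
and therefore $|\widehat m(E)-m(E)|\le3\delta\epsilon\sqrt p$. The two differences have the same size, so $|\widehat m(T)-\widehat m(T')|\le6\delta\epsilon\sqrt p$. Lemma 5.1(2) now gives $\rho(\widehat m(T),p)\le(1+6\delta)\epsilon$. ∎

### 5.3. Proof of Theorem 3.1

Write $D=D_n$ and $\Lambda=\Lambda_n$. Take $\delta,M,N$ as in Lemma 5.3 and extend the sample to $X_1,\dots,X_N$.

*Step 1: the weights.* Define a non-decreasing sequence in $(0,1]$ by
$$z_0=\frac1n,\qquad z_d=\frac{d}{n\tau_d}\quad(1\le d\le D),\qquad z_d=1\quad(D<d\le\infty).$$
Let $\ell(x)=\inf\{d\ge0:x\in\mathcal H^{d+1}\}$ and $z(x)=z_{\ell(x)}$.

An affinely independent set has at most $d+2$ points in $\mathcal H^{d+1}$. If its points are ordered by $\ell$, the $i$-th one therefore has $\ell\ge i-2$. Hence every independent $B$ satisfies
$$
\sum_{i\in B}\log\frac1{z(X_i)}\le2\log n+\Lambda. \tag{6}
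$$

For $1\le d\le D+1$ we have $\mu(\ell\ge d)\le\tau_d\le d/(nz_d)$. Using $1-t\le\log(1/t)$ and summing by parts, we obtain
$$
n\int z\,d\mu\le1+\sum_{d=1}^{D+1}d\,\frac{z_d-z_{d-1}}{z_d}\le1+\sum_{d=1}^{D+1}d\log\frac{z_d}{z_{d-1}}=1+\log n+\Lambda. \tag{7}
$$

*Step 2: comparison of $\mu_n$ with $\mu_N$.* Choose $u_i=\delta z(X_i)/M$ in the definition of $K$. By (6),
$$K\le\Lambda+2\log n+r\log\frac M\delta+\frac{2\delta}{M}\sum_{i=1}^Nz(X_i).$$
Also,
$$r\le D+2+\sum_{i=1}^N\mathbf 1_{\{X_i\notin\mathcal H^{D+1}\}}.$$
So, for a constant $C'$ depending only on $\delta$,
$$
\big(\tfrac12+\delta\big)K+C_\delta r\le\big(\tfrac12+\delta\big)\Lambda+2\log n+C'(D+2)+\sum_{i=1}^Nh(X_i),
$$
where $h=2\delta z/M+C'\mathbf 1_{\mathcal H\setminus\mathcal H^{D+1}}$.

Since $e^y\le1+2y$ on $[0,1]$,
$$\int e^h\,d\mu\le1+\frac{4\delta}{M}\int z\,d\mu+e^{1+C'}\tau_{D+1}.$$
By (7) and $n\tau_{D+1}<D+1$, it follows that
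$$
\Big(\int e^h\,d\mu\Big)^N\le\exp\Big(4\delta(1+\log n+\Lambda)+Me^{1+C'}(D+1)\Big).
$$
By exchangeability we may replace the first $n$ indices by an independent uniformly random $n$-subset. Applying Lemma 5.3 conditionally on $X_1,\dots,X_N$ and averaging gives, for all $t>0$,
$$
\mathbb P\big(R(\mu_n,\mu_N)>(1+6\delta)t\big)\le\exp\Big(\big(\tfrac12+5\delta\big)\Lambda+C_\delta\big(D+\log(2n+1)\big)-\frac{nt^2}{2}\Big). \tag{8}
$$

*Step 3: comparison of $\mu_n$ with $\mu$.* The theorem is trivial for $\epsilon\le\sqrt{2/n}$, so let $\epsilon$ be larger. On $\{R(\mu_n,\mu)>\epsilon\}$, take the first $A$ in the countable family of Section 2 with $\rho(\mu_n(A),\mu(A))>\epsilon$.

Let $\mu'$ be the empirical measure of $X_{n+1},\dots,X_N$. Conditionally on $X_1,\dots,X_n$, the mean of $\rho(\mu'(A),\mu(A))^2$ is at most $1/(N-n)\le1/n$. Thus $\rho(\mu'(A),\mu(A))\le\sqrt{2/n}$ with conditional probability at least $1/2$. In that case, since $\mu_N=M^{-1}\mu_n+(1-M^{-1})\mu'$,
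$$
\rho(\mu_n(A),\mu_N(A))\ge(1-\delta)\rho(\mu_n(A),\mu'(A))>(1-\delta)\big(\epsilon-\sqrt{2/n}\big).
$$
So $\mathbb P(R(\mu_n,\mu)>\epsilon)$ is at most twice the right side of (8) with
$$t=\frac{1-\delta}{1+6\delta}\big(\epsilon-\sqrt{2/n}\big).$$
The inequality $(a-b)^2\ge(1-\delta)a^2-b^2/\delta$ gives $nt^2\ge(1-C\delta)n\epsilon^2-2/\delta$. Choosing $\delta$ as a small multiple of $\eta$ completes the proof. ∎

### 5.4. Proof of Proposition 4.1

A closed arc of $\Gamma_j$ shorter than a half circle, or a single point, has the form $\{x\in\Gamma_j:\langle x,\theta_j\rangle\ge1\}$ with $\theta_j$ in the plane of $\Gamma_j$. The planes are orthogonal, so adding these vectors gives the following fact.

(∗) *Given one such arc on each of finitely many circles, some halfspace meets $\{0\}\cup\bigcup_j\Gamma_j$ in exactly the union of these arcs.*

*Step 1: parameters.* Fix a small $\delta\in(0,1/4)$. Put $a_j=\log(nw_j)$ and $J=\{j:a_j\ge a_*\}$, where $a_*$ is a large constant depending only on $\delta$. The set $J$ is finite. It suffices to bound both risks from below by
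$$
\frac{2(1-C\delta)}{n}\sum_{j\in J}a_j. \tag{9}
$$
We may assume $J\ne\emptyset$, and then $n\ge e^{a_*}$ is large. For $j\in J$ set
$$
n'=(1+\delta^2)n,\qquad k_j=\Big\lfloor\frac{2(1-\delta)^2a_j}{\delta^2}\Big\rfloor,\qquad N_j=\Big\lfloor\frac{nw_j}{2k_j}\Big\rfloor.
$$

Let $p_j^\pm$ be the probability that a Poisson variable with mean $(1\pm\delta)k_j$ equals $k_j$. We have $k!\le e\sqrt k(k/e)^k$ and $\log(1\pm\delta)\mp\delta\ge-\delta^2/(2(1-\delta))$. Hence
$$
p_j^\pm\ge p_j:=\frac{e^{-(1-\delta)a_j}}{e\sqrt{k_j}}.
$$
Since $nw_j=e^{a_j}$, the product $N_jp_j$ tends to infinity with $a_j$. We choose $a_*$ so large that, for all $j\in J$,
$$
N_j\ge2,\qquad e^{-N_jp_j/4}\le\delta,\qquad\delta^2k_j\ge2(1-\delta)^3a_j. \tag{10}
$$

*Step 2: the fixed measure.* On each $\Gamma_j$, $j\in J$, choose $N_j$ disjoint closed arcs of $\mu^w$-mass $(1+\delta)k_j/n'$. Together they occupy at most $5/8$ of the circle, so each is shorter than a half circle.

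Extend the sample to an infinite sequence, and let $Z$ be an independent Poisson variable with mean $n'$. The numbers of points among $X_1,\dots,X_Z$ in the arcs are independent Poisson variables. Let $E_j$ be the event that some arc on $\Gamma_j$ contains exactly $k_j$ of these points. By (10), $\mathbb P(E_j)\ge1-\delta$. By Chebyshev's inequality, $\mathbb P(Z\ge n)\ge1-\delta$ if $a_*$ is large.

Put $k=\sum_{j\in J}k_j\mathbf 1_{E_j}$. On $\{Z\ge n\}$, fact (∗) gives a halfspace $A$ with
$$\mu^w(A)=\frac{(1+\delta)k}{n'},\qquad\mu^w_n(A)\le\frac kn.$$
Hence $R(\mu_n^w,\mu^w)^2\ge(1-C\delta)\delta^2k/n$ on this event. Since $\mathbb E[k\mathbf 1_{\{Z\ge n\}}]\ge(1-2\delta)\sum_{j\in J}k_j$, the bound (9) follows from (10).

*Step 3: a prior.* Choose distinct points $x_{j,i}\in\Gamma_j$ for $j\in J$ and $i\in[N_j]$. For independent uniform signs $\sigma_{j,i}$, let $m_\sigma$ be the finite measure with mass $(1+\delta\sigma_{j,i})k_j$ at $x_{j,i}$ and mass $n'-\sum_{j\in J}N_jk_j$ at $0$. Write $|m_\sigma|$ for its total mass and set $\nu_\sigma=m_\sigma/|m_\sigma|$. Since $|m_\sigma|\ge3n/4$ and $m_\sigma(\Gamma_j)\le5nw_j/8$, we have $\nu_\sigma\in\mathcal Q(w)$.

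Given $\sigma$, observe $Z$ independent points from $\nu_\sigma$, where $Z$ is now Poisson with mean $|m_\sigma|$. Draw $\sigma'$ from the posterior distribution, conditionally independently of $\sigma$ given the observations.

The counts at the atoms are sufficient statistics. Given $\sigma$ they are independent Poisson variables, and the law of the count at $0$ does not depend on $\sigma$. The pairs $(\sigma_{j,i},\sigma'_{j,i})$ are therefore independent. Considering only the count $k_j$ at $x_{j,i}$ shows that
$$
\mathbb P(\sigma_{j,i}=1,\ \sigma'_{j,i}=-1)\ge\frac12\,\frac{p_j^+p_j^-}{p_j^++p_j^-}\ge\frac{p_j}{4}.
$$
Now let $E_j$ be the event that $\sigma_{j,i}=1$ and $\sigma'_{j,i}=-1$ for some $i$. By (10), $\mathbb P(E_j)\ge1-\delta$.

The total mass $|m_\sigma|$ has mean $n'$ and variance $\delta^2\sum_{j\in J}N_jk_j^2\le n\log n$. The variable $Z$ has mean $n'$ and variance at most $n'+n\log n$. For large $a_*$, Chebyshev's inequality shows that
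$$G=\big\{Z\ge n\ \text{ and }\ |m_\sigma|,|m_{\sigma'}|\in[n,(1+2\delta^2)n]\big\}$$
has probability at least $1-\delta$.

Put $k=\sum_{j\in J}k_j\mathbf 1_{E_j}$. By (∗) there is a halfspace $A$ with $m_\sigma(A)=(1+\delta)k$ and $m_{\sigma'}(A)=(1-\delta)k$. On $G$ this gives $R(\nu_\sigma,\nu_{\sigma'})^2\ge4(1-C\delta)\delta^2k/n$. Therefore
$$
\mathbb E\big[\mathbf 1_GR(\nu_\sigma,\nu_{\sigma'})^2\big]\ge\frac{4(1-C\delta)\delta^2}{n}\sum_{j\in J}k_j. \tag{11}
$$

*Step 4: arbitrary estimators.* On $\{Z\ge n\}$, apply $\widehat F$ to the first $n$ observations. Given $\sigma$ and $Z$, these are i.i.d. from $\nu_\sigma$. By Lemma 5.1(1),
$$R(\nu_\sigma,\nu_{\sigma'})^2\le2R(\widehat F,\nu_\sigma)^2+2R(\widehat F,\nu_{\sigma'})^2.$$
The observations have the same joint law with $\sigma'$ as with $\sigma$. So the left side of (11) is at most $4\sup_{\nu\in\mathcal Q(w)}\mathbb E_\nu[R(\widehat F,\nu)^2]$. Together with (10), this proves (9). ∎

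### 5.5. Proof of Theorem 3.2

If $\mathbb P(Y>y)\le e^{a-by}$ for all $y>0$, where $a,b>0$, then $\mathbb E[(Y-a/b)_+]\le1/b$. Theorem 3.1, applied with a smaller $\eta$, therefore gives
$$
\mathbb E\Big[\Big(nR(\mu_n,\mu)^2-(1+\eta)\Lambda_n-C_\eta\big(D_n+\log(2n+1)\big)\Big)_+\Big]\le4. \tag{12}
$$
This implies the upper bound.

For the lower bounds we may assume $D=D_n\ge1$. Observe that $\mathcal Q(w)\subseteq\mathcal P(\tau)$ whenever
$$
\sum_{j:\,2j-1\ge d}w_j\le\tau_d\qquad\text{for all }d\ge1. \tag{13}
$$
This holds for $w_j=\tau_{2j-1}/D$ when $2j-1\le D$, and $w_j=0$ otherwise. The terms of $\Lambda_n$ are non-negative and non-increasing, so those with odd index sum to at least $\Lambda_n/2$. Also $\sum_{d\le D}\log(D/d)\le D$. Hence
$$\sum_{j:\,2j-1\le D}\log(nw_j)\ge\frac{\Lambda_n}{2}-D,$$
and Proposition 4.1 yields $n\mathfrak M_n(\tau)\ge(1-\eta)\Lambda_n-C_\eta D$.

It remains to prove $n\mathfrak M_n(\tau)\ge cD$. A convex combination with the preceding bound for $\eta=1/2$ then gives the last assertion.

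Let $b=\exp(1+C_{1/2})\ge2$, where $C_{1/2}$ is the constant in Proposition 4.1. Take $w_j=b/n$ for $j\le\lfloor D/b\rfloor$, and $w_j=0$ otherwise. These circles lie in $\mathcal H^D$ and carry total mass at most $D/n\le\tau_D$, so (13) holds. Thus $n\mathfrak M_n(\tau)\ge\lfloor D/b\rfloor$.

To cover small $D$, compare the point mass at $0$ with the measure that moves mass $1/(2n)$ from $0$ to $\sqrt{\lambda_1}e_1$. Both belong to $\mathcal P(\tau)$, and their squared $R$-distance is at least $1/(2n)$. Under each of them the whole sample equals $0$ with probability at least $1/2$. The triangle inequality gives $n\mathfrak M_n(\tau)\ge1/16$. ∎

### 5.6. Proofs for particular profiles

*Proof of Corollary 3.3.* Part (1) follows from Theorem 3.2 and $\Lambda_n\ge\log(n\tau_1)$.

For (2), each fixed $d$ contributes $\log n-O(1)$ to $\Lambda_n$. Thus $D_n\to\infty$ and $\log n=o(\Lambda_n)$. Let $k=\lfloor D_n/2\rfloor$. Since $n\tau_{2k}\ge2k$, each of the first $k$ terms of $\Lambda_n$ is at least $\log(\tau_k/\tau_{2k})$, which tends to infinity. So $D_n=o(\Lambda_n)$, and the claim follows from Theorem 3.2. ∎

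*Proof of Corollary 3.4.* For large $n$ we have $D_n=d-1$ and
$$\Lambda_n=\log\frac{n^{d-1}}{(d-1)!}=d\log(n/d)+O(d+\log n).$$
Both $d$ and $\log n$ are $o(d\log(n/d))$; for the latter, consider $d\le\sqrt n$ and $d>\sqrt n$ separately. Now apply Theorem 3.2, whose constants do not depend on the profile. ∎

*Proof of Theorem 3.5.* Here $D_n\sim(c_0^{-1}\log n)^{1/\gamma}$, and
$$
\Lambda_n=\sum_{d\le D_n}(\log n-c_0d^\gamma)+O(D_n\log D_n)\sim\frac{\gamma}{1+\gamma}D_n\log n.
$$
The first assertion follows from Corollary 3.3(2).

For the second, take $\mu=\mu^w$ with $w_j=\tau_{2j-1}/(2j^2)$, which satisfies (13). As in Section 5.5, Proposition 4.1 gives, for each $\eta\in(0,1)$,
$$n\,\mathbb E[R(\mu_n,\mu)^2]\ge(1-\eta)\Lambda_n-O(D_n\log D_n).$$
The error term is $o(\Lambda_n)$. Hence $Y_n=nR(\mu_n,\mu)^2/\Lambda_n$ satisfies $\liminf\mathbb E[Y_n]\ge1$. By (12), $\mathbb E[(Y_n-1)_+]\to0$. Together these imply $\mathbb E|Y_n-1|\to0$. ∎

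*Proof of Theorem 3.6.* Put $h=(C_0n)^{1/(1+\gamma)}$. Then $D_n\le h$, $D_n\sim h$, and
$$\Lambda_n\le(1+\gamma)\sum_{d\le h}\log(h/d)\le(1+\gamma)h.$$
Theorem 3.1 with $\eta=1/2$ gives the tail bound, and Theorem 3.2 gives the order of both risks.

For the fixed measure, take $\mu=\mu^w$ with $w_j=aj^{-1-\gamma}$. This satisfies (13) if $a=a(C_0,\gamma)>0$ is small enough. For large $n$, at least a constant multiple of $n^{1/(1+\gamma)}$ indices satisfy $\log(nw_j)\ge1+C_{1/2}$. Proposition 4.1 completes the proof. ∎

## 6. Conclusion

Of the two infinite dimensional ratio bounds in [11], the one for exponential decay has the optimal order, and we have identified its best constant. The one for polynomial decay can be improved by a power of $n$, and the improved rate is optimal among all estimators. We have not determined the exact constant under polynomial decay. There $\Lambda_n$ and $D_n$ have the same order, so the error terms in Theorem 3.2 are not negligible. Whether the empirical measure attains the minimax constant in that regime remains open. Background on ratio-type empirical processes and the combinatorial methods used here can be found in [10] and [6].
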